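\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\UU}{\mathbb U}
\newcommand{\Gr}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\range}{\operatorname{range}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\fl}[1]{\lfloor #1/2\rfloor}

\title{Existence and Counting of Solutions for\\ Nonlinear Eigenvector Problems with Spectral Gaps}
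\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The self-consistent field (SCF) iteration and its Anderson and Newton accelerations look for a solution of a unitarily invariant nonlinear eigenvector problem (NEPv) $H(X)X=X\Lambda$ whose $k$ eigenvalues lie at prescribed positions. Their local theory takes such a solution for granted. In this paper, we study its existence when $H$ is continuous and some gaps in the spectrum of the $n\times n$ matrix $H(X)$ stay open for all $X$. The nonlinearity need not be small or variational.
For complex problems with $2\le k\le n-2$, we prove that every way of distributing $k$ eigenvalues among the spectral bands is realized by a solution, except possibly when there is just one gap and it lies at position $k$ or $n-k$. If $H$ is continuously differentiable and the solutions are nondegenerate, their signed count is the same as for a constant matrix. Combined with the recently established fixed point property of Grassmannians, this determines exactly which gaps force which solutions for these $n$ and $k$. A real version holds when $k,n-k\ge4$ and $k(n-k)$ is even, with a slightly larger set of excluded gaps.
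The proof rests on a classification of the rational Chern classes of all splittings of the trivial rank-$n$ bundle over the Grassmannian. We also relate solvability to the dimension of a parameterization of $H$, and describe a globally convergent continuation for twice continuously differentiable complex problems.
\end{abstract}

\noindent\textbf{Keywords:} nonlinear eigenvalue problem, eigenvector nonlinearity, SCF iteration, eigengap, Grassmannian, signed count

\section{Introduction}

Let $\FF$ be $\RR$ or $\CC$, and let $H$ map each $X\in\FF^{n,k}$ with orthonormal columns to a Hermitian matrix $H(X)\in\FF^{n,n}$. We are concerned with the nonlinear eigenvector problem (NEPv)
\begin{equation}\label{eq:nepv}
H(X)X=X\Lambda,\qquad X^HX=I_k,
\end{equation}
under the invariance condition
\begin{equation}\label{eq:ui}
H(XQ)=H(X)\quad\text{for every unitary }Q\in\FF^{k,k}.
\end{equation}
A solution is then a subspace $\X=\range(X)$ that is invariant under its own matrix $H(X)$. The eigenvalues of $\Lambda$ are $k$ of the $n$ eigenvalues of $H(X)$, and applications prescribe which ones. If they are the $k$ smallest, we speak of a \emph{lowest solution}.

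Lu, Werner, and Bai~\cite{LWB} recently developed Anderson and Newton accelerations of the SCF iteration for~\eqref{eq:nepv} in this generality, without an underlying energy. They observe that an eigengap makes SCF a continuous map on the Grassmannian, and that positions other than the lowest can be handled in the same way. They also point out that Newton's equation cannot tell these positions apart. Their analysis, like that of~\cite{BLL}, starts from a given solution. This leaves a prior question: at which positions do solutions exist, and how many are there?

For a constant matrix with simple eigenvalues, each of the $\binom nk$ choices of positions gives exactly one solution. For a nonlinear problem this can fail completely. If $H(X)=XX^H$, for example, every subspace is a solution, and none is a lowest one. The available existence results need additional structure. Minimizing an energy gives a solution, but does not in general control its position. The theorem of Cai, Zhang, Bai, and Li~\cite{CZBL} gives a unique lowest solution if the gap between $\lambda_k$ and $\lambda_{k+1}$ is uniformly larger than a Lipschitz constant of $H$, so that SCF is a contraction.

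If only the gap is retained, the existence of a lowest solution becomes a classical question in topology: does every continuous self-map of the Grassmannian have a fixed point? O'Neill~\cite{ONeill} conjectured that this holds exactly when $n\ne2k$ and $k(n-k)$ is even. Glover and Homer~\cite{GH} proved the complex case for $n$ large compared with $k$, and Hoffman~\cite{Hoffman} classified the cohomology endomorphisms that do not annihilate the first Chern class. Lin~\cite{Lin} has now settled the remaining endomorphisms, using quantum cohomology and its duality, and has proved the conjecture.

These results concern self-maps. A gap at another position $l$ defines a map from $k$-dimensional to $l$-dimensional subspaces, and several gaps define a map into a flag manifold. Less is known about such maps. Mukherjea and Sankaran~\cite{MS} found invariant points for a large class of maps between real Grassmannians. Chakraborty and Sankaran~\cite{CS} proved that maps from a complex Grassmannian into a smaller one are rationally trivial, under dimension restrictions that exclude a common ambient space. The purpose of this paper is to treat arbitrary sets of gaps.

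\paragraph{Contributions.}
Our results fall into three groups.
\begin{itemize}
\item For complex NEPv with $2\le k\le n-2$, we show that any set of gaps, other than a single gap at $k$ or $n-k$, forces solutions of every type that a linear problem has. For smooth problems with nondegenerate solutions, it also forces the same signed count (Theorem~\ref{thm:main}). Together with the theorem of Hoffman and Lin, this gives a complete solvability criterion for these $n$ and $k$ (Theorem~\ref{thm:criterion}). Theorem~\ref{thm:real} is a real analogue for $k,n-k\ge4$ with $k(n-k)$ even.
\item For $2\le k\le n-2$, we classify the rational Chern classes of all splittings of the trivial rank-$n$ bundle over the complex Grassmannian (Theorem~\ref{thm:rigid}). Two summands of ranks $k$ and $n-k$ give the theorem of Hoffman and Lin; to our knowledge, the general case is new. The main new step identifies the $\{0,1\}$-valued tangent vectors of the Grassmannian at a Vandermonde matrix.
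\item We find the largest number of real parameters for which no gap is needed, namely two for complex and one for real problems (Theorem~\ref{thm:param}). We also show that a standard homotopy reaches $\binom nk$ distinct solutions of any $C^2$ complex NEPv whose solutions are nondegenerate (Theorem~\ref{thm:homotopy}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:main} introduces bands and signed counts and states the main results. Section~\ref{sec:rigid} proves the classification of splittings. Section~\ref{sec:count} derives the main results from it and treats the exceptional gaps. Section~\ref{sec:param} discusses parameterizations and continuation, and Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Notation.}
We write $\UU^{n,k}$ for the matrices in $\FF^{n,k}$ with orthonormal columns and $\Gr(n,k)$ for the Grassmannian of $k$-dimensional subspaces of $\FF^n$. By~\eqref{eq:ui}, $H$ is a function on $\Gr(n,k)$, and it is always assumed continuous. The orthogonal projector onto a subspace $\Y$ is $P_\Y$. Eigenvalues are numbered in increasing order. Derivatives $\mathbf DH(X)[\cdot]$ and determinants of operators are taken over $\RR$. Cohomology has rational coefficients. The tautological bundle over $\Gr(n,k)$ is $\gamma$. The elementary, complete, and Schur symmetric polynomials in $k$ variables are $e_j$, $h_j$, and $s_\lambda$.

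\section{Spectral Gaps and Signed Counts}\label{sec:main}

In this section, we fix the terminology and state the existence and counting theorems. Their proofs are given in Section~\ref{sec:count}.

\subsection{Bands, Types, and Indices}

\begin{definition}[Gaps, bands, and types]
We say that $H$ has a \emph{gap at $l$} if $\lambda_l(H(X))<\lambda_{l+1}(H(X))$ for all $X\in\UU^{n,k}$. Suppose that $H$ has gaps at $l_1<\dots<l_s$, where $s\ge0$, and put $l_0=0$ and $l_{s+1}=n$. For $i=0,\dots,s$, the $i$th \emph{band} consists of the $n_i=l_{i+1}-l_i$ eigenvalues numbered $l_i+1,\dots,l_{i+1}$. Its invariant subspace is denoted by $E_i(\X)$.

A \emph{type} is a tuple $\kappa=(k_0,\dots,k_s)$ of integers with $0\le k_i\le n_i$ and $\sum_ik_i=k$. A solution $\X$ has type $\kappa$ if $\dim(\X\cap E_i(\X))=k_i$ for all $i$.
\end{definition}

Every solution has a type, because an invariant subspace is the direct sum of its intersections with the $E_i(\X)$. The spaces $E_i(\X)$ are as regular in $\X$ as $H$ is. They form the \emph{band bundles} $E_0,\dots,E_s$ over $\Gr(n,k)$, whose direct sum is the trivial bundle $\FF^n$.

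Now let $H$ be $C^1$ and let $\X$ be a solution. Choose a unitary matrix $[X,X_\perp]$ with $\range(X)=\X$ that reduces $H(X)$ to diagonal blocks $\Lambda$ and $\Lambda_\perp$. For $Z\in\FF^{n-k,k}$, define
\begin{equation}\label{eq:Q}
\cD(Z)=\Lambda_\perp Z-Z\Lambda,\qquad
\cK(Z)=X_\perp^H\,\mathbf DH(X)[X_\perp Z]\,X,\qquad
\cQ=\cD+\cK.
\end{equation}
The operator $\cQ$ is the derivative at $\X$ of the residual vector field $(I-XX^H)H(X)X$, so $\det\cQ$ does not depend on the chosen bases. It is also what remains of the basis-aligned Newton operator of~\cite{LWB} once the correction to $\Lambda$ is eliminated. Each of the two operators is invertible if and only if the other is.

\begin{definition}[Index and signed count]
A solution is \emph{nondegenerate} if $\cQ$ is invertible, and its \emph{index} is then $\sign\det\cQ$. If all solutions of type $\kappa$ are nondegenerate, they are finite in number, and we denote the sum of their indices by $N_\kappa(H)$.
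\end{definition}

For a constant complex matrix with simple eigenvalues, $\cQ=\cD$ is invertible and $\CC$-linear. All indices are then $+1$, and $N_\kappa=\prod_i\binom{n_i}{k_i}$.

\subsection{Main Results}

We call the gaps \emph{resonant} if $s=1$ and $l_1\in\{k,n-k\}$.

\begin{theorem}[Complex NEPv]\label{thm:main}
Let $\FF=\CC$ and $2\le k\le n-2$. Suppose that $H$ has gaps at $l_1<\dots<l_s$ that are not resonant. Then the following statements hold for every type $\kappa$.
\begin{enumerate}[(a)]
\item The NEPv~\eqref{eq:nepv} has a solution of type $\kappa$.
\item If $H$ is $C^1$ and all solutions of type $\kappa$ are nondegenerate, then
\begin{equation}\label{eq:count}
N_\kappa(H)=\prod_{i=0}^s\binom{n_i}{k_i}.
\end{equation}
In particular, there are at least this many solutions of type $\kappa$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Real NEPv]\label{thm:real}
Let $\FF=\RR$, let $k\ge4$ and $n-k\ge4$, and let $k(n-k)$ be even. Suppose that $H$ has gaps at $l_1<\dots<l_s$, and that the list of nonzero numbers among $\fl{n_0},\dots,\fl{n_s}$ is not the pair $\fl k,\fl{(n-k)}$ in either order. Then the following statements hold for every type $\kappa$ such that all $k_i(n_i-k_i)$ are even.
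\begin{enumerate}[(a)]
\item The NEPv~\eqref{eq:nepv} has a solution of type $\kappa$.
\item If $H$ is $C^1$ and all solutions of type $\kappa$ are nondegenerate, then
\begin{equation}\label{eq:countreal}
N_\kappa(H)=(-1)^{\sigma}\prod_{i=0}^s\binom{\fl{n_i}}{\fl{k_i}},
\qquad \sigma=\sum_{i<j}(n_i-k_i)k_j.
\end{equation}
\end{enumerate}
\end{theorem}

Neither theorem assumes that $H$ can be deformed to a constant matrix with its gaps kept open. If it can, the count follows from homotopy invariance alone.

\begin{example}\label{ex:uses}
Let $\FF=\CC$ and $2\le k\le n-2$. Theorem~\ref{thm:main} covers the following situations.
\begin{enumerate}[(i)]
\item \emph{Interior positions.} Prescribe $k$ positions that are neither the $k$ lowest nor the $k$ highest, and suppose that these eigenvalues are separated from the others for all $X$. There are then at least two gaps. Hence a solution exists, with no parity condition on $n$ and $k$.
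\item \emph{A gap above the wanted eigenvalues.} Suppose that $H$ has a gap at some $l>k$ with $l\ne n-k$. The SCF map need not be continuous. Nevertheless, there is a solution whose eigenvalues are among the $l$ smallest. If $H$ is $C^1$ and these solutions are nondegenerate, there are at least $\binom lk$ of them.
\item \emph{Uniqueness.} Suppose that $H$ is $C^1$ and has a gap at $k$ and a second gap anywhere else. If the lowest solutions are nondegenerate, their indices sum to $1$. In particular, if $\cQ$ is positive definite at every lowest solution, as in the local assumption of~\cite{LWB}, there is exactly one lowest solution.
\end{enumerate}
\end{example}

\begin{remark}[The case $k=1$]
Theorem~\ref{thm:main} is false for $k=1$. Let $n\ge4$ be even, and let $J$ be a real, skew-symmetric, orthogonal matrix. Then $J\bar x\perp x$ for all $x\in\CC^n$, and
\[
H(x)=-2xx^H-(J\bar x)(J\bar x)^H
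\]
has gaps at $1$ and $2$. Every unit vector is a solution in the first band, and the other two bands contain no solution.
\end{remark}

\section{Rigidity of Band Bundles}\label{sec:rigid}

In this section, we determine the possible characteristic classes of the band bundles. We first turn cohomology classes into functions on sets of roots of unity. A splitting then becomes a family of $\{0,1\}$-valued functions, which we identify by means of the Pl\"ucker relations.

\subsection{The Cohomology Ring and the Rigidity Theorem}

Let $S=\QQ[e_1,\dots,e_k]$ be the graded ring of symmetric polynomials in $k$ variables, and set
\[
\mathcal I=(h_{n-k+1},\dots,h_n),\qquad R=R(n,k)=S/\mathcal I=\bigoplus_jR_j,
\]
\[
c(z)=\sum_{j=0}^k(-1)^je_jz^j,\qquad c^\perp(z)=\sum_{j=0}^{n-k}h_jz^j.
\]
We use two standard facts.
\begin{itemize}
\item For $\FF=\CC$, the cohomology ring of $\Gr(n,k)$ is $R(n,k)$, with $R_j$ in degree $2j$. The Chern polynomials of $\gamma$ and $\gamma^\perp$ are $c(z)$ and $c^\perp(z)$. The $s_\lambda$ with $\lambda$ inside the $k\times(n-k)$ rectangle form a basis, and $e_1^{k(n-k)}\ne0$; see~\cite{Fulton}.
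\item For $\FF=\RR$ and $k(n-k)$ even, the cohomology ring of $\Gr(n,k)$ is $R(\fl n,\fl k)$, with $R_j$ in degree $4j$. It is generated by the Pontryagin classes of $\gamma$; see~\cite{Borel,Sadykov}.
\end{itemize}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $2\le k\le n-2$, and let $n_0,\dots,n_s$ be positive integers with sum $n$, where $s\ge1$. Suppose that
\[
a_i(z)=1+\sum_{j=1}^{n_i}a_{ij}z^j,\qquad a_{ij}\in R_j,\qquad\text{and}\qquad \prod_{i=0}^sa_i(z)=1\ \text{ in }R[z].
\]
Then exactly one of the following holds.
\begin{enumerate}[(a)]
\item All $a_i(z)$ are equal to $1$.
\item We have $s=1$ and, after exchanging the two factors if necessary, $n_0=k$, $a_0(z)=c(\nu z)$, and $a_1(z)=c^\perp(\nu z)$ for a nonzero $\nu\in\QQ$.
\end{enumerate}
\end{theorem}

For $s=1$ and $n_0=k$, this is the classification of the endomorphisms of $R$ due to Hoffman~\cite{Hoffman} and Lin~\cite{Lin}. Our proof does not use their results.

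\subsection{Evaluation at Roots of Unity}

Let $\Omega$ be the set of $n$th roots of unity and $\cA$ the set of its $k$-element subsets. A symmetric polynomial in $k$ variables defines a function on $\cA$.

Partitions $\lambda$ inside the rectangle correspond bijectively to the $k$-element subsets
\[
J_\lambda=\{\lambda_i+k-i:1\le i\le k\}\subset\{0,\dots,n-1\}.
\]
For $A\in\cA$, the bialternant formula reads
\begin{equation}\label{eq:alt}
s_\lambda(A)=\frac{\det[x^j]_{x\in A,\,j\in J_\lambda}}{\det[x^j]_{x\in A,\,0\le j<k}}.
\end{equation}
Let $d(\lambda)$ be the number of elements of $J_\lambda$ that are at least $k$. The partition is a \emph{hook} if $d(\lambda)=1$.

The next lemma collects known properties of the quantum cohomology ring in elementary form. Items (i) and (ii) describe its spectrum~\cite{Rietsch}, and item (iii) is the duality of~\cite{Postnikov}. Lin~\cite{Lin} applies this deformation and duality to endomorphisms.

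\begin{lemma}\label{lem:eval}
Let $\lambda$ range over the partitions inside the rectangle.
\begin{enumerate}[(i)]
\item The functions $s_\lambda$ on $\cA$ are linearly independent over $\CC$.
\item A homogeneous element of $\mathcal I$ vanishes on $\cA$ if its degree is less than $n$. It is a rational constant on $\cA$ if its degree is $n$.
\item There is an involution $\lambda\mapsto\lambda^*$ with $\overline{s_\lambda}=\pm s_{\lambda^*}$ on $\cA$ and $|\lambda^*|=n\,d(\lambda)-|\lambda|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item (i): The numerators in~\eqref{eq:alt} form the $k$th compound of the Fourier matrix of order $n$. This compound is invertible.

For item (ii): Since $\prod_{x\in\Omega}(1-xz)=1-z^n$, we have
\[
\sum_{j\ge0}h_j(A)z^j=\prod_{x\in A}\frac1{1-xz}=\frac{\prod_{x\in\Omega\setminus A}(1-xz)}{1-z^n}.
\]
The numerator has degree $n-k$. Hence $h_j(A)=0$ for $n-k<j<n$, and $h_n(A)=1$.

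For item (iii): Conjugation replaces $x$ by $x^{-1}$ in~\eqref{eq:alt}. Multiply the row of $x$ by $x^{k-1}$ in both determinants. This restores the denominator up to sign, and it replaces each exponent $j$ in the numerator by $k-1-j$ modulo $n$. Define $J_{\lambda^*}$ to be the image of $J_\lambda$ under this reflection. The new exponent is $k-1-j$ if $j<k$, and $n+k-1-j$ otherwise. The sum of the elements of $J_\lambda$ is $|\lambda|+\binom k2$, so the sum of those of $J_{\lambda^*}$ is $\binom k2-|\lambda|+n\,d(\lambda)$.
\end{proof}

For $1\le j<n$, let $V_j$ be the complex span of the functions $s_\lambda$ with $|\lambda|=j$. By item (ii), every homogeneous symmetric polynomial of degree $j$ restricts to an element of $V_j$. By item (i), the restriction is zero only if the class of the polynomial in $R$ is zero.

Let $\mathcal T$ be the complex span of the constant function and the $s_\lambda$ of hook shape. Items (i) and (iii) give the implication
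\begin{equation}\label{eq:hook}
u\in V_j\ \text{ and }\ \bar u\in V_{n-j}\quad\Longrightarrow\quad u\in\mathcal T,
\end{equation}
because $|\lambda^*|=n-|\lambda|$ holds only when $d(\lambda)=1$.

\subsection{Boolean Tangent Vectors}

The functions in $\mathcal T$ are logarithmic derivatives of Pl\"ucker coordinates. They therefore satisfy the linearized Pl\"ucker relations.

\begin{lemma}\label{lem:plucker}
Let $f\in\mathcal T$. Let $C\subset\Omega$ have $k-2$ elements, and let $a,b,c,d\in\Omega\setminus C$ be distinct and in cyclic order. Writing $f_{xy}=f(C\cup\{x,y\})$, we have
\begin{equation}\label{eq:plucker}
f_{ac}+f_{bd}=t\,(f_{ab}+f_{cd})+(1-t)(f_{ad}+f_{bc}),
\qquad t=\frac{(b-a)(d-c)}{(c-a)(d-b)}\in(0,1).
\end{equation}
\end{lemma}

\begin{proof}
Let $V=[x^j]_{x\in\Omega,\,0\le j<k}$, and let $\Delta_A$ denote the maximal minor with rows $A$. We claim that there is a matrix $B\in\CC^{n,k}$ with
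\begin{equation}\label{eq:tangent}
\frac{d}{d\varepsilon}\Delta_A(V+\varepsilon B)\Big|_{\varepsilon=0}=f(A)\,\Delta_A(V)\qquad\text{for all }A\in\cA.
\end{equation}
Suppose that the only nonzero column of $B$ is column $j$, and that it equals $[x^{j'}]_{x\in\Omega}$. If $j'=j$, the left side is $\Delta_A(V)$. If $j'\ge k$, it is $\pm s_\lambda(A)\Delta_A(V)$ by~\eqref{eq:alt}, where $J_\lambda$ is $\{0,\dots,k-1\}$ with $j$ replaced by $j'$. Every hook arises in this way, and the left side is linear in $B$. This proves the claim.

For any $n\times k$ matrix, let $[xy]$ be the determinant of its rows $C$, in a fixed order, followed by the rows $x$ and $y$. The three-term Pl\"ucker relation is
\[
[ac][bd]=[ab][cd]+[ad][bc].
\]
Apply it to $V+\varepsilon B$, differentiate at $\varepsilon=0$ using~\eqref{eq:tangent}, and divide by $[ac][bd]$. Vandermonde's formula shows that $[ab][cd]/([ac][bd])=t$ at $\varepsilon=0$, which gives~\eqref{eq:plucker}. Finally, the cross-ratio $t$ of four points in cyclic order on a circle lies in $(0,1)$.
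\end{proof}

\begin{lemma}\label{lem:boolean}
Let $2\le k\le n-2$, and suppose that $f\in\mathcal T$ takes only the values $0$ and $1$. Then at least one of the following holds.
\begin{enumerate}[(i)]
\item The function $f$ is constant.
\item For some $x\in\Omega$, it is the indicator function of $\{A:x\in A\}$ or of $\{A:x\notin A\}$.
\item We have $n=4$, and $f(-A)=f(A)$ for all $A\in\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
The three sums in~\eqref{eq:plucker} belong to $\{0,1,2\}$, and the left one is a strict convex combination of the other two. Hence either the three sums are equal, or
\begin{equation}\label{eq:exceptional}
f_{ac}+f_{bd}=1,\qquad\{f_{ab}+f_{cd},\,f_{ad}+f_{bc}\}=\{0,2\},\qquad t=\tfrac12.
\end{equation}
In the second case we call the configuration $(C;a,b,c,d)$ \emph{exceptional}.

\emph{Step 1: an exceptional configuration forces item (iii).}
If $n=4$, we may take $(a,b,c,d)=(1,\imath,-1,-\imath)$. Then~\eqref{eq:exceptional} gives $f_{ab}=f_{cd}$ and $f_{ad}=f_{bc}$, which says that $f(-A)=f(A)$.

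Suppose that $n\ge5$, and choose a fifth point $e\in\Omega$. Define a graph on $\{a,b,c,d,e\}$ as follows.
\begin{itemize}
\item If $e\notin C$, join $x$ and $y$ when $f(C\cup\{x,y\})=1$.
\item If $e\in C$, join $x$ and $y$ when $f\bigl((C\cup\{a,b,c,d\})\setminus\{x,y\}\bigr)=1$.
\end{itemize}
Take any four vertices and count the edges in each of their three perfect matchings. In both cases, these three numbers are the three sums in~\eqref{eq:plucker} for those four points and a suitable set of $k-2$ other points. They are therefore equal, or else they are $0,1,2$ and the cross-ratio of the four points is $\frac12$. In particular, any four vertices span $0$, $3$, or $6$ edges.

By~\eqref{eq:exceptional}, the graph has two disjoint edges and two disjoint non-edges. If four vertices spanned no edge, all edges would meet the fifth vertex, which is impossible. The same argument for the complementary graph excludes six edges. Hence any four vertices span exactly three edges. Each edge is counted in three of the five quadruples, so the graph has five edges. Every vertex then has degree $5-3=2$, and the graph is a $5$-cycle.

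Any four vertices of a $5$-cycle span a path, whose matching counts are $0,1,2$. Thus all five quadruples have cross-ratio $\frac12$. If $v_1,\dots,v_5$ are the five points in cyclic order, this applies to both $(v_1,v_2,v_3,v_4)$ and $(v_1,v_2,v_3,v_5)$. But $t$ is an injective function of its last argument, a contradiction.

\emph{Step 2: otherwise item (i) or (ii) holds.}
Suppose that no configuration is exceptional. For $x\ne y$, consider
\[
\delta_{xy}(B)=f(B\cup\{x\})-f(B\cup\{y\}),\qquad B\subset\Omega\setminus\{x,y\},\quad|B|=k-1.
\]
Equality of the three sums says that $\delta_{xy}(B)$ does not change when one element of $B$ is exchanged. Hence it is a constant $\delta_{xy}\in\{0,\pm1\}$. Since $k-1\le n-3$, we can choose $B$ to avoid any three given points, and so $\delta_{xy}+\delta_{yw}=\delta_{xw}$.

It follows that $\delta_{xy}=1_T(x)-1_T(y)$ for some set $T\subset\Omega$. Consequently $f(A)-|A\cap T|$ is constant on $\cA$. The largest and smallest values of $|A\cap T|$ differ by $\min\{k,\,n-k,\,|T|,\,n-|T|\}$. This difference is at most one, so $|T|\in\{0,1,n-1,n\}$. These cases give items (i) and (ii).
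\end{proof}

The end of Step 2 is the known classification of Boolean functions of degree one on $k$-element sets; see~\cite{FI}.

\subsection{Proof of the Rigidity Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Lift each $a_{ij}$ to a homogeneous element of $S$, and let $a_i(A;z)$ be the polynomial obtained by evaluating the coefficients at $A\in\cA$. For $1\le j\le n$, the coefficient of $z^j$ in the product of the lifts belongs to $\mathcal I$. By Lemma~\ref{lem:eval}(ii), there is a rational number $q$ such that
\[
\prod_{i=0}^sa_i(A;z)=1-qz^n\qquad\text{for all }A\in\cA.
\]
If $q=0$, every factor is constant in $z$. All $a_{ij}$ then vanish on $\cA$. Since their degrees are less than $n$, they vanish in $R$, and alternative (a) holds.

Suppose that $q\ne0$, and fix $\tau\in\CC$ with $\tau^n=q$. For each $A$, there is a partition of $\Omega$ into sets $Y_0(A),\dots,Y_s(A)$ with $|Y_i(A)|=n_i$ and
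\[
a_i(A;z)=\prod_{y\in Y_i(A)}(1-\tau yz).
\]
For $\zeta\in\Omega$, homogeneity gives $a_i(\zeta A;z)=a_i(A;\zeta z)$. Hence
\begin{equation}\label{eq:equiv}
Y_i(\zeta A)=\zeta\,Y_i(A).
\end{equation}

Fix $i$, and put $p_j(A)=\sum_{y\in Y_i(A)}y^j$. By Newton's identities, $p_j\in V_j$ for $1\le j<n$. Since the $y$ are $n$th roots of unity, $\overline{p_j}=p_{n-j}$. Thus~\eqref{eq:hook} gives $p_j\in\mathcal T$, and therefore
\[
f_i:=\frac1n\Bigl(n_i+\sum_{j=1}^{n-1}p_j\Bigr)\in\mathcal T.
\]
The function $f_i$ is the indicator function of $\{A:1\in Y_i(A)\}$, so Lemma~\ref{lem:boolean} applies to it. By~\eqref{eq:equiv}, it determines $Y_i$ through
\begin{equation}\label{eq:recover}
w\in Y_i(A)\iff f_i(w^{-1}A)=1.
\end{equation}

If $f_i$ were constant, then $n_i$ would be $0$ or $n$. If item (iii) of the lemma held, then $n=4$ and $Y_i(A)=-Y_i(A)$. This would force $n_i=2$ and $a_{i1}=0$. The product of the other factors has degree at most two and is the inverse of $1+a_{i2}z^2$, so $a_{i2}^2=0$. Write $a_{i2}=\alpha s_{(2)}+\beta s_{(1,1)}$ with $\alpha,\beta\in\QQ$. In $R(4,2)$ we have $a_{i2}^2=(\alpha^2+\beta^2)s_{(2,2)}$. Thus $a_{i2}=0$, contrary to the fact that $a_i(A;z)$ has degree two.

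Hence every $f_i$ is as in item (ii), and $\sum_if_i=1$. Because $2\le k\le n-2$, any two distinct points can be placed inside or outside $A$ independently. Two functions as in item (ii) therefore have disjoint supports only if they are complementary. It follows that $s=1$ and, after exchanging the factors if necessary, $f_0$ is the indicator function of $\{A:x\in A\}$ for some $x\in\Omega$.

By~\eqref{eq:recover}, $Y_0(A)=x^{-1}A$. Hence $n_0=k$ and $a_0(z)=c(\nu z)$ with $\nu=\tau/x\ne0$. The number $\nu$ is rational because $a_{01}=-\nu e_1$. Finally, $a_1(z)=a_0(z)^{-1}=c^\perp(\nu z)$, which is alternative (b).
\end{proof}

\section{From Rigidity to Solutions}\label{sec:count}

In this section, we express the signed count through the characteristic classes of the band bundles and prove Theorems~\ref{thm:main} and~\ref{thm:real}. We then turn to resonant gaps.

\subsection{An Intersection Formula}

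For the facts about characteristic classes used below, see~\cite{MilnorStasheff}. Integration over the fiber against the vertical Euler class is the transfer of Becker and Gottlieb~\cite{BG}.

\begin{lemma}\label{lem:count}
Let $\FF=\CC$, or let $\FF=\RR$ and $k(n-k)$ be even. Suppose that $H$ is $C^1$, has gaps at $l_1<\dots<l_s$, and has only nondegenerate solutions of type $\kappa$ (possibly none). If the rational Chern classes, respectively Pontryagin classes, of all band bundles vanish in positive degrees, then $N_\kappa(H)=N_\kappa(H_0)$ for any constant Hermitian matrix $H_0$ with simple eigenvalues.
\end{lemma}

\begin{proof}
Write $M=\Gr(n,k)$, and consider the compact $C^1$ manifold
\[
W=\{(\X,\Y_0,\dots,\Y_s):\X\in M,\ \Y_i\subset E_i(\X),\ \dim\Y_i=k_i\}.
\]
It carries two maps to $M$, given by $\pi(\X,\Y_0,\dots,\Y_s)=\X$ and $\varphi(\X,\Y_0,\dots,\Y_s)=\bigoplus_i\Y_i$. The map $\pi$ is a fiber bundle with fiber $\Phi=\prod_i\Gr(n_i,k_i)$. Its vertical tangent bundle is
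\[
T=\bigoplus_i\operatorname{Hom}\bigl(\Y_i,\,E_i(\X)\cap\Y_i^\perp\bigr).
\]
Let $w$ be the section of $T$ whose $i$th component is the restriction of $(I-P_{\Y_i})H(\X)$ to $\Y_i$. Solutions of type $\kappa$ correspond bijectively to the points of $W$ at which
\begin{equation}\label{eq:system}
\pi=\varphi\qquad\text{and}\qquad w=0.
\end{equation}

\emph{Step 1: the local sign.}
At a solution, use the notation of~\eqref{eq:Q} and the coordinates $Z\mapsto\range(X+X_\perp Z)$ on $M$. Each entry of $Z$ couples an eigenvalue in $\Lambda_\perp$ with one in $\Lambda$. Write $Z=Z_{\rm in}+Z_{\rm out}$, according to whether these two eigenvalues lie in the same band or in different bands. The operator $\cD$ preserves both parts, and its restriction $\cD_{\rm out}$ to the second part is invertible.

Let $\Pi_i(Z)$ be the projector onto $E_i$ at the point $Z$. We use coordinates $(Z,V)$ on $W$, with $V=V_{\rm in}$. Here $\Y_i$ is the image under $\Pi_i(Z)$ of the span of those columns of $X+X_\perp V$ that belong to band $i$. Let $\dot H=\mathbf DH(X)[X_\perp Z]$, and let $u_b$ be orthonormal eigenvectors of $H(X)$. For $u_j$ in band $i$, the first-order change of the spectral projector is
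\[
\dot\Pi_iu_j=\sum_{b\notin\text{band }i}\frac{u_b^H\dot Hu_j}{\lambda_j-\lambda_b}\,u_b.
\]
This vector has no component in band $i$, so it does not contribute to $w$. Its components along the columns of $X$ do not change $\varphi$ to first order. Therefore
\[
\varphi=V-\cD_{\rm out}^{-1}\cK(Z)_{\rm out}+o(\|Z\|+\|V\|),\qquad
w=\cD(V)+\cK(Z)_{\rm in}+o(\|Z\|+\|V\|).
\]
The linearization $\mathcal J$ of $(\pi-\varphi,\,w)$ thus has the three components
\begin{equation}\label{eq:lin}
\cD_{\rm out}^{-1}\cQ(Z)_{\rm out},\qquad Z_{\rm in}-V,\qquad \cD(V)+\cK(Z)_{\rm in}.
\end{equation}
Adding $\cD$ applied to the second component to the third turns the third into $\cQ(Z)_{\rm in}$. Hence
\[
\det\mathcal J=\pm\det\cQ/\det\cD_{\rm out},
\]
with a sign that depends only on the dimensions. The sign of $\det\cD_{\rm out}$ is $+1$ if $\FF=\CC$, and it is $(-1)^\sigma$ with $\sigma$ as in~\eqref{eq:countreal} if $\FF=\RR$. So the solutions of~\eqref{eq:system} are transversal, and the sum of their signs $\sign\det\mathcal J$ is $\pm N_\kappa(H)$. This last sign depends only on $\FF$, the $n_i$, and the $k_i$.

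\emph{Step 2: the global count.}
Let $\delta$ be the class Poincar\'e dual to the diagonal in $M\times M$, and let $e(T)$ be the Euler class of $T$. If $\FF=\RR$, we twist the coefficients of $\delta$ by the orientation system of the first factor, and those of $e(T)$ by the orientation system of $T$. The product of these two systems is the orientation system of $W$. Up to a sign that depends only on the dimensions, the sum of the signs $\sign\det\mathcal J$ is the intersection number
\[
\iota(H)=\int_W(\pi,\varphi)^*\delta\cup e(T).
\]

Choose a homogeneous basis $v_0=1,v_1,\dots$ of $H^*(M;\QQ)$. By the K\"unneth formula, $\delta=\sum_av_a'\times v_a$, where the $v_a'$ form the Poincar\'e dual basis up to signs. Integrating over the fibers of $\pi$ gives
\[
\iota(H)=\sum_a\pm\int_Mv_a'\cup\pi_*\bigl(\varphi^*v_a\cup e(T)\bigr).
\]
Each $v_a$ is a polynomial in the Chern or Pontryagin classes of $\gamma$, and $\varphi^*\gamma=\bigoplus_i\Y_i$. Consequently $\pi_*(\varphi^*v_a\cup e(T))$ can be formed for any tuple of vector bundles of ranks $n_0,\dots,n_s$, and it commutes with pullback. It is therefore a rational characteristic class of $(E_0,\dots,E_s)$, with untwisted coefficients and of the same degree as $v_a$. Every such class is a polynomial in the Chern or Pontryagin classes of the $E_i$.

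By assumption, this class vanishes for $a\ne0$. For $a=0$, it is the Euler characteristic of $\Phi$. Thus $\iota(H)$ has the same value for all $H$ that satisfy the assumptions, and $H_0$ is one of them. Step 1 now gives $N_\kappa(H)=N_\kappa(H_0)$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Chern polynomials of the band bundles have degrees at most $n_i$, and their product is $1$. They are all equal to $1$: this is clear if $s=0$, and it follows from Theorem~\ref{thm:rigid} otherwise, since the gaps are not resonant. Lemma~\ref{lem:count} gives item (b).

For item (a), approximate $H$ uniformly on $\Gr(n,k)$ by smooth Hermitian matrix functions $H_j$. By compactness, $H_j$ has the same gaps for large $j$, and its band bundles are isomorphic to those of $H$. If $H_j$ had no solution of type $\kappa$, then item (b) would apply with $N_\kappa(H_j)=0$, contrary to~\eqref{eq:count}. So $H_j$ has a solution $\X_j$ of type $\kappa$.

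A subsequence of the $\X_j$ converges to a solution $\X$ for $H$. The band projectors converge as well. For a solution, the number $k_i$ is the trace of the product of $P_\X$ and the $i$th band projector. Hence $\X$ has type $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Put $k'=\fl k$ and $n'=\fl n$. Since $k(n-k)$ is even, $n'-k'=\fl{(n-k)}$, and so $2\le k'\le n'-2$. The Pontryagin polynomials of the band bundles lie in $R(n',k')[z]$, have degrees at most $\fl{n_i}$, and have product $1$.

Discard the factors with $\fl{n_i}=0$. If at most one factor is left, it equals $1$. Otherwise, we apply Theorem~\ref{thm:rigid} in $R(n',k')$. If $\sum_i\fl{n_i}=n'$, our hypothesis excludes alternative (b). If $\sum_i\fl{n_i}<n'$, we first add the factor $1$ with the missing degree; there are then at least three factors, which again excludes alternative (b). Thus all Pontryagin classes vanish, and Lemma~\ref{lem:count} applies.

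For a constant matrix, the index of a solution is $-1$ raised to the number of pairs in which an eigenvalue in $\Lambda_\perp$ lies below one in $\Lambda$. Pairs from different bands contribute $(-1)^\sigma$. Summing over the choices within band $i$ gives the Gaussian binomial coefficient $\genfrac[]{0pt}{1}{n_i}{k_i}_q$ at $q=-1$. This equals $\binom{\fl{n_i}}{\fl{k_i}}$ when $k_i(n_i-k_i)$ is even. This proves item (b), and item (a) follows by the same approximation as before.
\end{proof}

The two theorems above concern eigenvectors, but they also apply to arbitrary maps between Grassmannians. The following consequence is a complex counterpart of the invariant-point theorem of~\cite{MS}.

\begin{corollary}\label{cor:maps}
Let $\FF=\CC$, $2\le k\le n-2$, and $1\le l\le n-1$ with $l\notin\{k,n-k\}$. Every continuous map $F\colon\Gr(n,k)\to\Gr(n,l)$ vanishes on rational cohomology in positive degrees. Moreover, there is an $\X$ with $\X\subset F(\X)$ if $l>k$, and with $F(\X)\subset\X$ if $l<k$.
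\end{corollary}

\begin{proof}
The function $H(\X)=-P_{F(\X)}$ has a gap at $l$, and $E_0(\X)=F(\X)$. The first claim follows from Theorem~\ref{thm:rigid}. The second is Theorem~\ref{thm:main}(a) for the type $(k,0)$, respectively $(l,k-l)$.
\end{proof}

\subsection{Resonant Gaps and the Solvability Criterion}

The next theorem shows that the exception in Theorem~\ref{thm:main} cannot be removed. Its item (ii) is the fixed point property of Grassmannians~\cite{Hoffman,Lin} in the language of NEPv. We include the short deduction for completeness.

\begin{theorem}[Solvability criterion]\label{thm:criterion}
Let $\FF=\CC$ and $2\le k\le n-2$, and fix positions $l_1<\dots<l_s$ and a type $\kappa$. Every continuous $H$ with these gaps has a solution of type $\kappa$ if and only if one of the following holds.
\begin{enumerate}[(i)]
\item The gaps are not resonant.
\item The gaps are resonant, $\kappa$ fills a band of size $k$, $n\ne2k$, and $k(n-k)$ is even.
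\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, only resonant gaps need to be considered. Replacing $H$ by $-H$ if necessary, we may assume that $l_1=k$.

Suppose that item (ii) holds, so that $\kappa=(k,0)$. Solutions of this type are the fixed points of the SCF map $g(\X)=E_0(\X)$. Since $n\ne2k$, Theorem~\ref{thm:rigid} shows that $g^*$ acts on $R_j$ as multiplication by $\nu^j$ for some $\nu\in\QQ$, possibly zero. The Lefschetz number of $g$ is therefore
\[
\sum_j\nu^j\dim R_j=\genfrac[]{0pt}{}{n}{k}_{\nu}.
\]
All zeros of this polynomial are roots of unity. It does not vanish at $1$, and it vanishes at $-1$ only if $k(n-k)$ is odd. Hence $g$ has a fixed point.

In the other resonant cases, there are counterexamples.
\begin{itemize}
\item If $\kappa\ne(k,0)$, take $H(X)=-XX^H$. Every solution has type $(k,0)$.
\item If $\kappa=(k,0)$ and $n=2k$, take $H(X)=XX^H$. Every solution has type $(0,k)$.
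\item If $\kappa=(k,0)$ and $k(n-k)$ is odd, then $n$ is even and $k$ is odd. Take $H(X)=-(J\bar X)(J\bar X)^H$ with $J$ real, skew-symmetric, and orthogonal. A lowest solution would be invariant under the antilinear map $x\mapsto J\bar x$, whose square is $-I$. Such a subspace has even dimension.\qedhere
\end{itemize}
\end{proof}

\begin{remark}[Solutions that SCF cannot attract]
Suppose that $H$ is $C^1$ and has a gap at $k$. By~\eqref{eq:lin}, applied with this gap alone, the derivative of the SCF map at a lowest solution satisfies $I-g'=\cD^{-1}\cQ$, and $\cD$ is positive definite. At a solution of index $-1$, the matrix $g'$ therefore has a real eigenvalue greater than $1$. In the setting of Example~\ref{ex:uses}(iii), with all lowest solutions nondegenerate, $r$ solutions of index $+1$ are accompanied by exactly $r-1$ solutions of this unstable kind. The Newton operator is invertible at all of them.
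\end{remark}

\section{Parameterizations and Continuation}\label{sec:param}

We now connect the existence question with two tools from~\cite{LWB}: unitarily invariant parameterizations and the Newton correction.

\subsection{Influence of the Parameterization}

Following~\cite[Definition~1]{LWB}, but counting real parameters, we say that $H$ has a \emph{$p$-dimensional parameterization} if
\[
H(\X)=\widehat H(\rho(\X)),\qquad \rho\colon\Gr(n,k)\to\RR^p.
\]
Here $\rho$ is continuous, and $\widehat H$ is Hermitian-valued and continuous on an open convex set that contains the image of $\rho$. For example, the sum-of-trace-ratio problem has $p=2$, and a charge density gives $p=n$.

\begin{theorem}\label{thm:param}
Let $1\le k\le n-1$, and put $d=1$ if $\FF=\RR$ and $d=2$ if $\FF=\CC$.
\begin{enumerate}[(a)]
\item If $H$ has a $p$-dimensional parameterization with $p\le d$, then for every choice of $k$ positions there is a solution whose eigenvalues are those of $H(X)$ at these positions. No gap is needed.
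\item There is an $H$ with a $(d+1)$-dimensional parameterization that has no lowest solution.
\item Let $\FF=\CC$ and $2\le k\le n-2$. If $H$ has a $p$-dimensional parameterization with $p\le2k(n-k)$, then both conclusions of Theorem~\ref{thm:main} hold for resonant gaps as well.
\end{enumerate}
\end{theorem}

\begin{proof}
For item (a): Let $K$ be the convex hull of the image of $\rho$, a compact convex set. The Hermitian matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least $d+1$~\cite{vNW}. Approximate $\widehat H$ uniformly on $K$ by a polynomial map, and add a small constant Hermitian matrix. Since $p\le d$, almost every such shift makes the map avoid these submanifolds. We obtain maps $\widehat H_j\to\widehat H$ that have simple eigenvalues throughout $K$.

Let $\X_j(y)$ be the invariant subspace of $\widehat H_j(y)$ at the chosen positions. By Brouwer's theorem, the continuous map $y\mapsto\rho(\X_j(y))$ has a fixed point $y_j\in K$. Any accumulation point of $\X_j(y_j)$ is a solution with the required eigenvalues.

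For item (b): Let $B$ be the principal $2\times2$ submatrix of $XX^H$ in rows $k$ and $k+1$, and define
\[
H(X)=(-2I_{k-1})\oplus\bigl(2B-\operatorname{tr}(B)I_2\bigr)\oplus2I_{n-k-1}.
\]
The middle block is Hermitian and traceless, so it is described by $d+1$ real parameters. Its norm is at most $1$. A lowest solution would be spanned by the first $k-1$ coordinate vectors and a unit vector $u$ in the middle block. The middle block would then be $2uu^H-I_2$. The vector $u$ belongs to its eigenvalue $+1$, whereas $\lambda_k(H(X))=-1$. This is a contradiction.

For item (c): Let $U\subset\RR^p$ be the open set on which the gap of $\widehat H$ is open. The bundle $E_0$ is pulled back from $U$, and $H^j(U;\QQ)=0$ for all $j\ge\max\{p,1\}$. Hence $c_1(E_0)^{k(n-k)}=0$. In alternative (b) of Theorem~\ref{thm:rigid}, however, $c_1(E_0)=\pm\nu e_1$ with $\nu\ne0$, and $e_1^{k(n-k)}\ne0$. So alternative (a) holds. The proof of Theorem~\ref{thm:main} now applies unchanged, because it uses only the vanishing of the Chern classes, and this passes to close approximations of $H$.
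\end{proof}

\subsection{A Globally Convergent Continuation}

The proofs so far are not constructive. The total count $\binom nk$, however, can be realized by a probability-one homotopy in the sense of Chow, Mallet-Paret, and Yorke~\cite{CMY}. For a constant Hermitian matrix $H_0$, consider
\begin{equation}\label{eq:homotopy}
(I-XX^H)\bigl((1-t)H_0+tH(X)\bigr)X=0,\qquad(\X,t)\in\Gr(n,k)\times[0,1).
\end{equation}

\begin{theorem}\label{thm:homotopy}
Let $\FF=\CC$, let $1\le k\le n-1$, and let $H$ be $C^2$. For almost every $H_0$, each of its $\binom nk$ invariant subspaces of dimension $k$ starts a $C^2$ curve of solutions of~\eqref{eq:homotopy} along which $t\to1$. Every accumulation point at the end of such a curve solves~\eqref{eq:nepv}. If all solutions of~\eqref{eq:nepv} are nondegenerate, the curves converge to $\binom nk$ distinct solutions, each of index $+1$.
\end{theorem}

\begin{proof}
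For $t<1$, the derivative of~\eqref{eq:homotopy} with respect to $H_0$ maps onto the tangent space of $\Gr(n,k)$. By the parameterized Sard theorem~\cite{CMY}, for almost every $H_0$ the solution set is a one-dimensional $C^2$ manifold. We may also assume that $H_0$ has simple eigenvalues. The boundary of this manifold then consists of $\binom nk$ points at $t=0$, all of index $+1$.

Let $\cQ_t$ be the operator~\eqref{eq:Q} for $(1-t)H_0+tH$. Orient the curves in the usual way, so that the derivative of $t$ along a curve has the sign of $\det\cQ_t$. At every boundary point, the curve is then directed into the region $t>0$. Hence no curve joins two boundary points. Each curve that starts at $t=0$ is thus a half-line, and it is closed in $\Gr(n,k)\times[0,1)$. It leaves every compact subset, so $t\to1$. Its accumulation points solve~\eqref{eq:nepv} by continuity.

If all solutions are nondegenerate, they are finite in number. The set of accumulation points of a curve is connected, so it is a single solution. By the implicit function theorem, exactly one branch of~\eqref{eq:homotopy} ends at that solution, and it is a graph over $t$. The end points are therefore distinct. Since $t$ increases along the final branch, the index is $+1$.
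\end{proof}

The curves can be followed by a predictor--corrector method, with the basis-aligned Newton equation of~\cite{LWB} bordered by an arclength condition. A curve keeps its type as long as the gaps stay open along it. We do not claim that they always do.

\section{Concluding Remarks}\label{sec:conclusion}

We have determined which persistent spectral gaps force which solutions of a complex unitarily invariant NEPv with $2\le k\le n-2$. Apart from a single gap at $k$ or $n-k$, gaps force the same types of solutions as in a linear problem, however strong the nonlinearity is. For $C^1$ problems with nondegenerate solutions, they also force the same signed counts. The reason is that the band bundles can carry no rational Chern classes.

Several questions remain open. For $k=1$, the conclusion of Theorem~\ref{thm:main} fails, and we have not classified the solvable types. Our real theorem does not cover small $k$, small $n-k$, odd $k(n-k)$, or the excluded band sizes. The gaps are required on the whole Grassmannian. Theorem~\ref{thm:param}(b) shows that they cannot simply be dropped, but weaker conditions may suffice for structured $H$. Finally, we give no globally convergent algorithm for a prescribed type, and our results do not address the convergence rates of Anderson acceleration.

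\end{document}
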